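# CONVERGENCE OF THE SAA METHOD FOR A STOCHASTIC EXTENDED VERTICAL LINEAR COMPLEMENTARITY PROBLEM: A COUNTEREXAMPLE AND A SHORT PROOF OF THE CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Shan and Chi assert that every solution of a stochastic extended vertical linear complementarity problem with symmetric positive definite matrices is almost surely a limit of sample average approximation (SAA) solutions. We show that this is false as stated. In a two-dimensional example the true problem has a unique solution, while almost surely no SAA problem has any. Their argument needs the generalized Jacobian at the solution to consist of nonsingular matrices. Under this hypothesis alone we give a short proof of their full conclusion, with no inverse function theorem, degree theory or error estimate. We also determine which mean matrices guarantee the conclusion for all data, and show that for any mean matrices it holds when the mean vectors avoid finitely many hyperplanes.

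**AMS Subject Classification:** 90C33, 90C15

**Key Words:** sample average approximation, vertical linear complementarity problem, generalized Jacobian, row W-property

## 1. Introduction

Let $\xi$ be a random vector, and let $M_i(\xi)\in\Re^{n\times n}$ and $q_i(\xi)\in\Re^n$, $i=1,2$, be integrable, with means $\bar M_i$ and $\bar q_i$. The stochastic extended vertical linear complementarity problem (SEVLCP), or true problem, asks for $x\in\Re^n$ with

$$F(x):=\min\{\bar M_1x+\bar q_1,\ \bar M_2x+\bar q_2,\ x\}=0, \tag{1}$$

where the minimum is componentwise. Let $\widehat M_i^N$ and $\widehat q_i^N$ be the averages of $M_i$ and $q_i$ over the first $N$ terms of a sequence $\xi^1,\xi^2,\dots$ of independent copies of $\xi$. The SAA problem is

$$F_N(x):=\min\{\widehat M_1^Nx+\widehat q_1^N,\ \widehat M_2^Nx+\widehat q_2^N,\ x\}=0. \tag{2}$$

The question is whether a solution $\bar x$ of (1) has the following property.

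**(C)** *With probability one (w.p.1), problem (2) is solvable for all sufficiently large $N$, and solutions $x_N$ can be chosen so that $x_N\to\bar x$.*

Zhang, Shan and Chi [1, Theorem 3] assert (C) whenever $M_1(\xi)$ and $M_2(\xi)$ are almost surely symmetric positive definite. **That statement is false, so it cannot be proved as printed** (Example 1). The proof in [1] takes the generalized Jacobian $\partial^cF(\bar x)$ to consist of convex combinations of $\bar M_1$, $\bar M_2$ and the identity, and infers that its elements are nonsingular. But a componentwise minimum can select different rows from different matrices. Mixing the rows of positive definite matrices can give a singular matrix, as Wu, Li and Wang [2, Remark 3.3] have also observed.

Positive definiteness is used nowhere else in [1]. What that argument supports is therefore (C) under the hypothesis that every element of $\partial^cF(\bar x)$ is nonsingular. We prove this statement in full as Theorem 3.

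We know of three earlier routes to such a result. The one in [1] builds a Lipschitz local inverse of $F$ by Clarke's theorem [3], bounds $F-F_N$ uniformly, and adjusts constants so that Brouwer's theorem applies. A second uses topological degree, as in the stability theory of [4, 5]. A third combines the existence theorem of [6] with the perturbation bounds of [2], and requires the stronger row W-property [7]. Our proof applies Brouwer's theorem directly to the SAA map, projected onto a fixed ball, and passes to the limit. Its only other tools are the strong law of large numbers and an elementary lemma proved below.

The ideas involved are classical. The projected fixed point comes from the existence theory of variational inequalities [8, 9], and the way we exclude boundary points is the Poincaré–Bohl argument. Halkin [10] combined Brouwer's theorem with a convex set of approximating matrices. Passing to cluster points is the usual consistency argument for SAA [11, Chapter 5].

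Section 2 proves the corrected theorem and describes when it applies. Section 3 gives two counterexamples to the original statement.

We write $B(x,r)$ for a closed Euclidean ball, $e_j$ for the $j$th unit vector and $\mathcal JF$ for the Jacobian. We put $\bar M_0=I$ and $\bar q_0=0$. A *representative* is a matrix whose $j$th row, for each $j$, is the $j$th row of one of $\bar M_0,\bar M_1,\bar M_2$. A pair $(i,j)$ is *active* at a solution $\bar x$ if $(\bar M_i\bar x+\bar q_i)_j=0$.

**Definition 1** (Clarke [3]). The generalized Jacobian $\partial^cF(\bar x)$ is the convex hull of all limits of $\mathcal JF(z_k)$, where $z_k\to\bar x$ and $F$ is differentiable at each $z_k$.

## 2. Main Results

Let $\bar x$ solve (1). We replace symmetry and positive definiteness by the property for which they were invoked in [1].

**Assumption A.** Every matrix in $\partial^cF(\bar x)$ is nonsingular.

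The first step uses only that $F$ is piecewise affine.

**Lemma 2.** *There is $r>0$ such that each $x\in B(\bar x,r)$ satisfies $F(x)=S(x-\bar x)$ for some $S\in\partial^cF(\bar x)$.*

*Proof.* Inactive terms do not attain the minimum near $\bar x$. So for some $r>0$,

$$F_j(\bar x+h)=\min\{(\bar M_ih)_j:\ (i,j)\text{ active}\}\qquad\text{for }\|h\|<2r.$$

Suppose first that distinct row vectors of $\bar M_0,\bar M_1,\bar M_2$ have distinct products with $h$. This excludes only finitely many hyperplanes. Each minimum is then attained by a single row vector, and the same vector attains it near $th$ for $0<t\le1$. These rows form a matrix $S$ with $F(\bar x+h)=Sh$ and $\mathcal JF(\bar x+th)=S$. Letting $t\downarrow0$ gives $S\in\partial^cF(\bar x)$. Such $h$ are dense and only finitely many $S$ occur, so continuity of $F$ gives the claim for the remaining $h$. □

We can now prove the corrected theorem.

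**Theorem 3.** *If $\bar x$ solves (1) and Assumption A holds, then (C) holds.*

*Proof.* By the strong law of large numbers, $\widehat M_i^N\to\bar M_i$ and $\widehat q_i^N\to\bar q_i$ w.p.1. Fix a sample path on which this happens, and fix $A\in\partial^cF(\bar x)$. Let $\Pi$ be the projection onto the ball $B=B(\bar x,r)$ of Lemma 2. By Brouwer's theorem, every continuous map of $B$ into itself has a fixed point. So for each $N$ there is $x_N\in B$ with

$$x_N=\Pi\big(x_N-A^{-1}F_N(x_N)\big). \tag{3}$$

Let $x$ be a cluster point of $(x_N)$. The minimum in (2) is jointly continuous in the point and the data, so $x=\Pi(x-A^{-1}F(x))$. Since $\Pi$ moves points radially towards $\bar x$, we have $-A^{-1}F(x)=\lambda(x-\bar x)$ for some $\lambda\ge0$. By Lemma 2,

$$(S+\lambda A)(x-\bar x)=0\qquad\text{for some }S\in\partial^cF(\bar x).$$

The matrix $(S+\lambda A)/(1+\lambda)$ lies in the convex set $\partial^cF(\bar x)$, so it is nonsingular and $x=\bar x$. As $B$ is compact, $x_N\to\bar x$.

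For large $N$, therefore, $x_N$ is interior to $B$. An interior point is the projection of no point but itself, so (3) gives $F_N(x_N)=0$. □

This completes the proof of the main result. The next theorem shows when Assumption A is automatic. The condition in (a) is the row W-property in its determinant form [6, 7], and (C) in that case also follows from [2, 6]. Part (b) shows that no weaker condition on the mean matrices alone can replace it. An analogous phenomenon is known for affine variational inequalities [12].

**Theorem 4.** *Fix $\bar M_1,\bar M_2\in\Re^{n\times n}$.*

*(a) If every representative has positive determinant, then Assumption A, and hence (C), holds at every solution of (1).*

*(b) Otherwise there is an SEVLCP with $M_i(\xi)\equiv\bar M_i$ and bounded $q_i(\xi)$ that has a solution at which (C) fails.*

*(c) In either case, Assumption A, and hence (C), holds at every solution of (1) if $(\bar q_1,\bar q_2)$ lies outside a finite union of hyperplanes in $\Re^{2n}$ determined by $\bar M_1,\bar M_2$.*

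*Proof.* (a) Let $F$ be differentiable at $z$. An affine term attaining the minimum $F_j(z)$ lies above $F_j$ and touches it at $z$, so the two have the same gradient there. Thus $\mathcal JF(z)$ is a representative. Consequently the $j$th row of any $S\in\partial^cF(\bar x)$ is a convex combination of the $j$th rows of $\bar M_0,\bar M_1,\bar M_2$. By linearity of the determinant in each row, $\det S$ is a convex combination of determinants of representatives, so it is positive.

(b) Pass from $I$ to a representative with nonpositive determinant by replacing one row at a time. At some step we meet representatives $S,T$ with $\det S>0\ge\det T$ that differ only in one row $j$. Row $j$ of $S$ comes from $I$, and row $j$ of $T$ comes from $\bar M_p$ for some $p\in\{1,2\}$.

For each $l\ne j$, mark one pair $(i,l)$ such that row $l$ of $S$ comes from $\bar M_i$. Also mark $(0,j)$ and $(p,j)$. Define $s_0,s_1,s_2\in\Re^n$ by $(s_i)_l=0$ for marked pairs and $(s_i)_l=1$ otherwise. Put $\bar x=s_0$ and $\bar q_i=s_i-\bar M_i\bar x$. Then $\bar x$ solves (1), and the active pairs are exactly the marked ones. Let $\xi=\pm1$ with equal probabilities, let $q_p(\xi)=\bar q_p+\xi e_j$, and keep all other data deterministic. Write $\varepsilon_N$ for the sample mean of $\xi$.

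Suppose that solutions $x_N=\bar x+h_N$ of (2) tend to $\bar x$. For large $N$ the unmarked terms are positive, so

$$(Sh_N)_l=0\ \ (l\ne j),\qquad t_N:=(Sh_N)_j\ge0,\qquad (Th_N)_j+\varepsilon_N\ge0.$$

Hence $h_N=t_NS^{-1}e_j$. The matrix $TS^{-1}$ agrees with $I$ outside row $j$, so its $(j,j)$ entry is its determinant. Thus $(Th_N)_j=t_N\det T/\det S\le0$, and $\varepsilon_N\ge0$ for all large $N$. This event has probability zero, because a simple symmetric random walk visits $-1$ infinitely often w.p.1.

(c) Index the $3n$ rows of $\bar M_0,\bar M_1,\bar M_2$ by the pairs $(i,j)$. For each linearly dependent subfamily, fix a nontrivial linear relation, with coefficients $y_{ij}$. Since the rows of $I$ are independent, some $y_{ij}$ with $i\ne0$ is nonzero. So the equation $\sum y_{ij}(\bar q_i)_j=0$ defines a hyperplane in $\Re^{2n}$. This equation holds whenever all pairs of the subfamily are active at one solution.

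Outside these hyperplanes, the active rows at any solution $\bar x$ are therefore independent. There is at least one for each $j$, hence exactly one. So $F$ is affine near $\bar x$ with a nonsingular matrix, and Assumption A holds. □

In particular, the assertion of [1] is correct for the ordinary stochastic linear complementarity problem, and somewhat more generally.

**Corollary 5.** *If $M_1(\xi)$ is almost surely positive definite and $\bar M_1=\bar M_2$, then (C) holds at every solution of (1).*

*Proof.* The mean $\bar M_1$ is positive definite. The determinant of each representative is $1$ or a principal minor of $\bar M_1$, so it is positive. Apply Theorem 4(a). □

## 3. Test Examples

Both examples satisfy every hypothesis of [1, Theorem 3] and can be solved by hand. In each, $\xi$ is uniform on $[-1,1]$, and $M_1,M_2$ are constant symmetric positive definite matrices. Problem (2) is obtained by replacing $\xi$ with its sample mean $\varepsilon=\varepsilon_N$, and problem (1) by replacing it with $\varepsilon=0$. Each $\varepsilon_N$ has a density, so w.p.1 we have $\varepsilon_N\ne0$ for all $N$.

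**Example 1** (existence fails). Let

$$M_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad M_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad q_1(\xi)=q_2(\xi)=\begin{pmatrix}\xi\\-\xi\end{pmatrix}.$$

At a solution $x=(u,v)^T$, every term in the minimum is nonnegative. In particular,

$$u\ge0,\qquad v\ge0,\qquad u-2v+\varepsilon\ge0,\qquad -2u+v-\varepsilon\ge0.$$

Adding the last two inequalities gives $u+v\le0$. Hence $u=v=0$, and then $\varepsilon=0$. Conversely, $x=0$ is a solution when $\varepsilon=0$. So *the true problem has the unique solution $\bar x=0$, and w.p.1 the SAA problem has no solution for any $N$.*

The faulty step in [1] is visible here. The Jacobian of $F$ at $(t,t)^T$ is

$$T=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}\ \text{ for }t>0,\qquad U=\begin{pmatrix}5&-2\\-2&5\end{pmatrix}\ \text{ for }t<0.$$

Thus $\partial^cF(0)$ contains the singular matrix $\tfrac34T+\tfrac14U$.

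**Example 2** (convergence fails). Take the matrices of [2, Remark 3.3],

$$M_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad M_2=\begin{pmatrix}2&1\\1&1\end{pmatrix},$$

and let $q_1(\xi)=(\xi-1,\,1)^T$ and $q_2(\xi)=(1,\,-\xi-1)^T$. For $x=(u,v)^T\ge0$, the terms $u+2v+1$ and $2u+v+1$ are positive. The problem therefore reduces to

$$\min\{u+v-1+\varepsilon,\ u\}=0,\qquad \min\{u+v-1-\varepsilon,\ v\}=0.$$

For $\varepsilon=0$ the solutions form the segment $u,v\ge0$, $u+v=1$. For $\varepsilon>0$, the second equation gives $u+v\ge1+\varepsilon$. The first then forces $u=0$, and the unique solution is $(0,1+\varepsilon)^T$. By symmetry, the unique solution for $\varepsilon<0$ is $(1-\varepsilon,0)^T$.

W.p.1, $\varepsilon_N\to0$ and the symmetric random walk $N\varepsilon_N$ takes both signs infinitely often. Hence w.p.1 every SAA problem has exactly one solution, but these solutions have the two cluster points $(0,1)^T$ and $(1,0)^T$. So the statement in [1] stays false even if the SAA problems are assumed uniquely solvable and the limit is allowed to be any solution of (1).
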